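\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\LARGE\bf Necessary and Sufficient Conditions for Bias-Resilient Distributed Estimation of LTI Plants with a Prescribed Common Message Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study observer networks for a continuous-time LTI plant in which every link carries the same prescribed linear function $W\hat x_j$ of the sender's estimate, and an adversary biases the observers and their attack detectors. For the controlled observers proposed by Ugrinovskii, we give rank conditions that are necessary for resilience even with time-varying gains. We prove that they are sufficient with constant gains and no added states, for every $W$ and every directed graph. The attack-free case determines exactly when the standard consensus-based observer can be stabilized with such messages. For a family of plants of order $n$, our construction needs one scalar per link, whereas the existing Riccati design fails unless $W$ has rank $n$. Our gains are computed centrally and offline, and their $H_\infty$ level is finite but is not optimized.
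\end{abstract}

\section{Introduction}

A network of observers can estimate a plant that none of its sensors can estimate alone, but its links also spread the error of any corrupted node. Ugrinovskii~\cite{U19}, following Deghat et al.~\cite{DUSL}, studied an adversary who takes over nodes and adds biasing inputs to their equations. The defence in~\cite{U19} attaches to each observer an attack detector whose output is fed back to cancel the bias. The detector may itself be biased. The gains come from local Riccati equations~\cite{ZU}, and the design succeeds when these have bounded solutions and certain matrix inequalities hold.

Those conditions are only sufficient. In its discussion of candidate graphs,~\cite{U19} also recalls necessary detectability conditions for the case where the plant is time-invariant and all links use the same matrix $W$. This paper determines how far the sufficient conditions can be relaxed in that case.

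The main difficulty is present even without attacks. The papers~\cite{U13,U14} analyze detectability of the stacked error system. Detectability provides a stabilizing output injection, but that injection may feed the innovations of any node into any other node. An observer network needs a \emph{block-diagonal} injection. The classical theory of decentralized control~\cite{WD,CM} meets such a constraint by adding compensator states, and the observers of~\cite{PM,WM} are built in this way. Constant gains without added states are known to suffice when the nodes exchange their full estimates~\cite{KSC,HTWS}, or parts of them selected to match the observability decompositions of the sensors~\cite{MS}. See~\cite{FVGY} for a recent discrete-time comparison of designs with and without added states. To our knowledge, no exact condition was available for an arbitrary prescribed $W$, which may mix the modes that a node can see with those that it cannot.

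Our construction starts from the fact that strongly coupled systems follow a weighted average of their dynamics, the blended dynamics of~\cite{LS}. When only $W\hat x_j$ is exchanged, we take this average in coordinates that depend on each node's local gain, so it is a nonlinear function of those gains. We remove the nonlinearity by \emph{reversing the sign of the coupling at one node}. The network still synchronizes and the weights still sum to one, but all of them can be made arbitrarily large in magnitude. Small local gains then have an effect of order one, and only the linearization of the average matters. We show that the linearized problem is always solvable.

The results of the paper are as follows.
\begin{enumerate}[(a)]
\item The consensus-based observer can be stabilized by constant gains if and only if a rank condition holds at each eigenvalue of the plant in the closed right half-plane (Theorem~\ref{T1}).
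\item One further rank condition characterizes resilience of the controlled observers of~\cite{U19}, including attacks on the detectors. Time-varying gains and separate gains for each neighbor do not enlarge the solvable class (Theorem~\ref{main}).
\item For every $n\ge2$ there is a plant of order $n$ for which one scalar per link gives resilience on any strongly connected graph. For this plant, the design of~\cite{U19} is infeasible for every $W$ of rank less than $n$. So is every design certified by a sum of quadratic functions of the individual node errors (Theorem~\ref{gap}).
\end{enumerate}
All results assume an LTI plant and a common $W$. Unlike~\cite{U19}, we use the whole model in a centralized offline computation, and the resulting gains and $H_\infty$ level may be large.

Section~\ref{sec:problem} states the problem and the rank conditions. Section~\ref{sec:design} contains the construction and the comparison with the Riccati design. Section~\ref{sec:example} returns to the example of~\cite{U19}, and Section~\ref{sec:concl} concludes.

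\emph{Notation}: A prime denotes transposition, $\mathbf 1$ is a vector of ones, $\col$ stacks matrices vertically, and $\|\cdot\|_2$ is the norm of $L_2=L_2[0,\infty)$. A matrix $M$ is positive stable if $-M$ is Hurwitz. In a directed graph on $N$ nodes, $\mathbf V_i$ is the set of nodes that send to node $i$. The Laplace matrix $\mathcal L$ is defined by $(\mathcal L a)_i=\sum_{j\in\mathbf V_i}(a_i-a_j)$. A \emph{source component} is a strongly connected component that receives no links from outside.

\section{Biased observer networks and the solvability conditions}\label{sec:problem}

\subsection{The controlled observers}

The plant, the measurements and the messages are
\begin{equation}
\dot x=Ax+Bw,\qquad y_i=C_ix+D_iv_i,\qquad c_{ij}=W\hat x_j+H_{ij}v_{ij}\quad (j\in\mathbf V_i).
\end{equation}
Here $x\in\mathbf R^n$, $x(0)=x_0$, all matrices are constant, and $W\in\mathbf R^{r\times n}$ is given. Node $i$ forms the innovations $\zeta_i=y_i-C_i\hat x_i$ and $\zeta_{ij}=c_{ij}-W\hat x_i$. Its detector receives $\eta_{ij}=W\hat e_j+H_{c,ij}v_{c,ij}$ and forms
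\[
\rho_i=\zeta_i-C_i\hat e_i,\qquad \rho_{ij}=\zeta_{ij}-W\hat e_i+\eta_{ij}.
\]
The disturbances $w,v_i,v_{ij},v_{c,ij}$ belong to $L_2$, and $\mathbf w$ denotes their stack. The controlled observer of~\cite{U19} is
\begin{align}
\dot{\hat x}_i&=A\hat x_i+L_i\zeta_i+\sum_{j\in\mathbf V_i}K_{ij}\zeta_{ij}+F_i(f_i-u_i),\label{obs}\\
\dot{\hat e}_i&=(A-L_iC_i)\hat e_i+\sum_{j\in\mathbf V_i}K_{ij}(\eta_{ij}-W\hat e_i)+\bar L_i\rho_i+\sum_{j\in\mathbf V_i}\bar K_{ij}\rho_{ij}+\bar F_i(f_i-u_i),\label{det1}\\
\dot{\hat\epsilon}_i&=\check L_i\rho_i+\sum_{j\in\mathbf V_i}\check K_{ij}\rho_{ij}+\check F_i(f_i-u_i),\qquad u_i=\Upsilon_i\hat\epsilon_i,\label{det2}
\end{align}
with $\hat x_i(0)=\xi_i$, $\hat e_i(0)=0$, $\hat\epsilon_i(0)=0$. The attack input is $f_i\in\mathbf R^{n_{f_i}}$, and $n_{f_i}=0$ at a trusted node. The matrices $F_i,\bar F_i,\check F_i$ are given, and we put $\hat F_i=F_i+\bar F_i$.

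In~\cite{U19}, equation (\ref{det2}) has an additional term $\Omega_i\hat\epsilon_i$, determined by a filter $G_i(s)$ that the designer selects. We use the choice of least order, $G_i=I$. Then $\Omega_i=0$, $\hat\epsilon_i\in\mathbf R^{n_{f_i}}$, and $\Upsilon_i$ is a constant invertible matrix to be chosen together with the gains.

\begin{definition}\label{adm}
An input $f_i$ is admissible if $\nu_i=\hat f_i-f_i\in L_2$, where $\dot{\hat f}_i=-\nu_i$ and $\hat f_i(0)=0$.
\end{definition}

This is the class of~\cite{DUSL} for $G_i=I$. It contains all constants, all of $L_2$, and the class $\mathcal F_a$ of~\cite{U19}.

\subsection{The resilient estimation problem}

Let $e_i=x-\hat x_i$ and $\varphi_i=f_i-u_i$. The next definition is that of~\cite{U19} with a positive definite error weight.

\begin{definition}
The network (\ref{obs})--(\ref{det2}) is resilient if the following hold for all $x_0$ and $\xi_i$.
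\begin{enumerate}[(i)]
\item Without disturbances and attacks, all $e_i$ and $u_i$ decay exponentially.
\item For all disturbances in $L_2$ and all admissible attacks, all $e_i$ and $\varphi_i$ belong to $L_2$.
\end{enumerate}
\end{definition}

The plant modes and the constant biases that node $i$ cannot see locally form the subspaces
\begin{align*}
\mathcal N_i(\lambda)&=\{p\in\mathbf C^n:\ Ap=\lambda p,\ C_ip=0\},\\
\mathcal B_i&=\{(p,d)\in\mathbf R^n\times\mathbf R^{n_{f_i}}:\ Ap=\hat F_id,\ \check F_id=0,\ C_ip=0\}.
\end{align*}
We let $W$ act on a pair $(p,d)$ through $p$.

\begin{definition}\label{res}
The matrix $W$ \emph{resolves} a family of subspaces $\mathcal X_1,\dots,\mathcal X_N$ if
\begin{enumerate}[(a)]
\item $W$ is injective on each $\mathcal X_i$, and
\item $\bigcap_{i\in\mathbf S}W\mathcal X_i=\{0\}$ for each source component $\mathbf S$.
\end{enumerate}
\end{definition}

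Our two conditions amount to finitely many rank tests:
\begin{enumerate}[(R1)]
\item $W$ resolves $\mathcal N_1(\lambda),\dots,\mathcal N_N(\lambda)$ whenever $\re\lambda\ge0$.
\item $W$ resolves $\mathcal B_1,\dots,\mathcal B_N$.
\end{enumerate}

\begin{remark}\label{rem1}
Write $C_{\mathbf S}=\col(C_i:i\in\mathbf S)$. If $(A,W)$ is detectable, then $W$ is injective on $\ker(\lambda I-A)$ for $\re\lambda\ge0$. In that case (R1) says exactly that $(A,C_{\mathbf S})$ is detectable for each source component.

In general, (R1) is stronger than detectability of these pairs and of all pairs $(A,\col(C_i,W))$. For example, take two nodes linked in both directions, with $A=I_2$, $C_1=[0~~1]$, $C_2=[1~~{-1}]$ and $W=[1~~0]$. All these pairs are detectable, yet $W\mathcal N_1(1)=W\mathcal N_2(1)=\mathbf C$.
\hfill$\Box$
\end{remark}

\section{Construction of a resilient observer with constant gains}\label{sec:design}

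\subsection{Error dynamics and necessity}

Put $z_i=e_i-\hat e_i$, $\hat L_i=L_i+\bar L_i$ and $\hat K_{ij}=K_{ij}+\bar K_{ij}$. When $\mathbf w=0$,
\begin{align}
\dot e_i&=(A-L_iC_i)e_i-\sum_{j\in\mathbf V_i}K_{ij}W(e_i-e_j)-F_i\varphi_i,\label{e}\\
\dot z_i&=(A-\hat L_iC_i)z_i-\sum_{j\in\mathbf V_i}\hat K_{ij}W(z_i-z_j)-\hat F_i\varphi_i,\label{z}\\
\dot u_i&=\Upsilon_i\Big(\check L_iC_iz_i+\sum_{j\in\mathbf V_i}\check K_{ij}W(z_i-z_j)+\check F_i\varphi_i\Big).\label{u}
\end{align}
Otherwise each right-hand side has an additional term linear in $\mathbf w$.

\begin{lemma}\label{nec}
If the network is resilient for some bounded, possibly time-varying gains, then (R1) and (R2) hold.
\end{lemma}

\emph{Proof: }
Suppose $W$ does not resolve a family $\mathcal X_i$. Then there is a set $\mathbf U$ of nodes with no incoming links from outside, and there are elements of $\mathcal X_i$, $i\in\mathbf U$, which are not all zero and have the same image under $W$. If (b) fails, $\mathbf U$ is a source component. If (a) fails, $\mathbf U$ consists of all nodes and only one of the elements is nonzero. The equations of the nodes in $\mathbf U$ do not involve the other nodes. Set $\mathbf w=0$.

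If (R1) fails, let $p_i\in\mathcal N_i(\lambda)$ be such elements. Then $e_i=z_i=e^{\lambda t}p_i$, $u_i=0$ solves (\ref{e})--(\ref{u}) on $\mathbf U$ with $f_i=0$, whatever the gains are. Its real or imaginary part does not decay, which violates (i).

If (R1) holds and (R2) fails, let $(p_i,d_i)\in\mathcal B_i$ be such elements. Some $d_i$ is nonzero, since otherwise (R1) fails at $\lambda=0$. On $\mathbf U$, take $f_i\equiv d_i$ and $x_0-\xi_i=p_i$. Then $z_i\equiv p_i$, $u_i\equiv0$ solves (\ref{z}), (\ref{u}). Hence $\varphi_i\equiv d_i$, which violates (ii).
\hfill$\Box$

Both trajectories have $\hat\epsilon_i\equiv0$ on $\mathbf U$, so the lemma also holds for other choices of the filters $G_i$.

\subsection{Three auxiliary results}

The first lemma reverses the coupling at one node. We use the following standard facts about M-matrices~\cite{BP}.
\begin{itemize}
\item The Laplace matrix of a strongly connected graph has a one-dimensional left kernel, spanned by an entrywise positive vector.
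\item If every node of a set is reachable from outside that set, the corresponding principal submatrix of $\mathcal L$ is positive stable and has an entrywise nonnegative inverse.
\item A matrix $M$ with nonpositive off-diagonal entries is positive stable if $b$ and $Mb$ are entrywise positive for some vector $b$.
\end{itemize}

\begin{lemma}\label{sign}
Let the graph be strongly connected, with $N\ge2$, and let $\Lambda=\diag(-\beta,1,\dots,1)$. There is $\beta^*>0$ with the following properties.
\begin{enumerate}[(i)]
\item For $0<\beta<\beta^*$, zero is a simple eigenvalue of $\Lambda\mathcal L$, and the other eigenvalues have positive real parts.
\item The vector $\pi$ defined by $\pi'\Lambda\mathcal L=0$, $\pi'\mathbf 1=1$ satisfies $\min_i|\pi_i|\to\infty$ as $\beta\uparrow\beta^*$.
\end{enumerate}
\end{lemma}

\emph{Proof: }
Partition
\[
\mathcal L=\begin{bmatrix}a'\mathbf 1&-a'\\-\mathcal L_0\mathbf 1&\mathcal L_0\end{bmatrix},
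\]
where $a\ne0$ has nonnegative entries. The vector $b=\mathcal L_0^{-1}\mathbf 1$ has positive entries. Set $\beta^*=1/(a'b)$.

Take as coordinates the first entry of a vector and the differences between the other entries and the first. In these coordinates $\Lambda\mathcal L$ is block triangular, with diagonal blocks $0$ and $\mathcal L_0-\beta\mathbf 1a'$. The latter has nonpositive off-diagonal entries and maps $b$ to $(1-\beta/\beta^*)\mathbf 1$. This proves (i).

The row $[1~~a'\mathcal L_0^{-1}]$ annihilates $\mathcal L$, so its entries are positive. Claim (ii) now follows from
\[
\pi'=\frac{1}{1-\beta/\beta^*}\,[\,1~~{-\beta a'\mathcal L_0^{-1}}\,].
\]
\hfill$\Box$

The other two lemmas use canonical coordinates of Luenberger's type~\cite{Lu}. Given row vectors $h_1,\dots,h_m$ and positive integers $n_1,\dots,n_m$ with sum $n$, define
\[
O(M)=\col\big(h_1,h_1M,\dots,h_1M^{n_1-1},\ \dots,\ h_m,\dots,h_mM^{n_m-1}\big)
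\]
for $M\in\mathbf R^{n\times n}$. Whenever $O(M)$ is invertible,
\begin{equation}\label{Psi}
\Psi(M)\triangleq O(M)MO(M)^{-1}=A_0+B_0\Theta(M),\qquad W_0O(M)=\col(h_1,\dots,h_m).
\end{equation}
Here $(A_0,B_0,W_0)$ describes $m$ chains of integrators of lengths $n_k$. That is, $A_0$ is block diagonal with upper shift blocks, $B_0$ acts on the last coordinate of each block, and $W_0$ reads the first. The $k$th row of $\Theta(M)$ is $\theta_k(M)=h_kM^{n_k}O(M)^{-1}$. We write $d\Psi$ for the differential of $\Psi$ at $A$.

\begin{lemma}\label{lin}
Let $(A,W)$ and $(A,C)$ be observable. There are rows $h_k$ in the row space of $W$, integers $n_k$ and a matrix $J$ such that $O(A)$ is invertible and $\Psi(A)-d\Psi(JC)$ is Hurwitz.
\end{lemma}

\emph{Proof: }
We first choose the rows. Let $\mathcal V_0=\mathbf R^n$. Given a nonzero $A$-invariant subspace $\mathcal V_{k-1}$, let $\psi_k$ be the minimal polynomial of $A$ on it, and let $n_k=\deg\psi_k$. For each irreducible factor $\phi$ of $\psi_k$, the subspace $(\psi_k/\phi)(A)\mathcal V_{k-1}$ is nonzero and invariant. Hence it is not contained in $\ker W$. Choose $h_k$ in the row space of $W$ so that it vanishes identically on none of these finitely many subspaces.

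The polynomials $q$ with $h_kq(A)\mathcal V_{k-1}=0$ form an ideal that contains $\psi_k$ and no $\psi_k/\phi$. This ideal is therefore generated by $\psi_k$, and
\begin{equation}\label{indep}
h_k,\ h_kA,\ \dots,\ h_kA^{n_k-1}\ \text{ are linearly independent on }\mathcal V_{k-1}.
\end{equation}
Let $\mathcal V_k$ be their common kernel in $\mathcal V_{k-1}$. It is $A$-invariant because $\psi_k(A)\mathcal V_{k-1}=0$. The process ends with $\mathcal V_m=\{0\}$, so $O(A)$ is square and invertible.

A change of basis in the state space leaves the values of $\Psi$ unchanged, so we may assume $O(A)=I$. Then $\mathcal V_k$ consists of the vectors whose first $k$ blocks vanish. Fix $k$, take a matrix $J$ with $\im J\subseteq\mathcal V_{k-1}$, and put $M=A-\tau JC$ for small $\tau$.

\emph{Claim 1: $\theta_l(M)=\theta_l(A)$ for $l<k$.}
For $l<k$, all rows $h_lA^j$ vanish on $\mathcal V_{k-1}$. Hence $h_lM^j=h_lA^j$ for all $j$, and the first $k-1$ block rows of $O(M)$ are those of $I$. The row $h_lM^{n_l}=h_lA^{n_l}$ is a combination of these rows, with coefficients independent of $\tau$. This proves the claim. It also shows that $O(M)$ maps $\mathcal V_{k-1}$ onto itself.

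\emph{Claim 2: by the choice of $J$, the restriction of $\frac{d}{d\tau}\theta_k(M)|_{\tau=0}$ to $\mathcal V_{k-1}$ can be made any linear functional.}
The row $\theta_k(M)$ differs from $h_k\psi_k(M)O(M)^{-1}$ by a constant row. For $p\in\mathcal V_{k-1}$ we have $\psi_k(A)O(M)^{-1}p=0$. Therefore
\[
\frac{d}{d\tau}\theta_k(M)p\,\Big|_{\tau=0}
=\lim_{\tau\to0}h_k\frac{\psi_k(M)-\psi_k(A)}{\tau}O(M)^{-1}p
=-\sum_{j=0}^{n_k-1}\big(h_kq_j(A)J\big)\,CA^jp,
\]
where the polynomials $q_j$ are defined by $\psi_k(s)-\psi_k(\sigma)=(s-\sigma)\sum_jq_j(s)\sigma^j$. Since $\deg q_j=n_k-1-j$, the rows $h_kq_j(A)$ are independent on $\mathcal V_{k-1}$ by (\ref{indep}). So the coefficients $h_kq_j(A)J$ can be assigned freely.

A vector of $\mathcal V_{k-1}$ annihilated by $C,\dots,CA^{n_k-1}$ is annihilated by every $CA^j$, and is thus zero. Hence the rows of these $n_k$ matrices span the dual of $\mathcal V_{k-1}$. This proves the claim.

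Now choose $J^1,\dots,J^m$ in this order, with $\im J^k\subseteq\mathcal V_{k-1}$. By Claim~2, $J^k$ can be chosen so that the $k$th block row of $\Psi(A)-d\Psi((J^1+\dots+J^k)C)$ has the companion matrix of $(s+1)^{n_k}$ on the diagonal and zeros to its right. By Claim~1 and linearity of $d\Psi$, later choices leave this block row unchanged. With $J=\sum_kJ^k$, the resulting matrix is block lower triangular and all its eigenvalues equal $-1$.
\hfill$\Box$

The third lemma is a blended dynamics argument~\cite{LS} that allows weights of either sign. Its proof uses the scaling of high-gain observers~\cite{EK} and the following known fact~\cite{Tu}.

\smallskip\noindent
(F) \emph{If $(A,W)$ is observable and $\mathcal M$ is positive stable, then $I\otimes A-\mathcal M\otimes KW$ is Hurwitz for some $K$.}
\smallskip

Indeed, let $Y>0$ solve $AY+YA'-YW'WY+I=0$, and let $\sigma$ be the least real part of an eigenvalue of $\mathcal M$. With $K=YW'/\sigma$, we have $(A-\lambda KW)Y+Y(A-\lambda KW)^*\le-I$ whenever $\re\lambda\ge\sigma$.

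\begin{lemma}\label{blend}
Let $\mathcal M\in\mathbf R^{N\times N}$ have a simple zero eigenvalue and all other eigenvalues in the open right half-plane. Suppose $\mathcal M\mathbf 1=0$, $\pi'\mathcal M=0$ and $\pi'\mathbf 1=1$. Let $\Psi_i=A_0+B_0\Theta_i$. If $\bar\Psi=\sum_i\pi_i\Psi_i$ is Hurwitz, then $\diag(\Psi_i)-\mathcal M\otimes KW_0$ is Hurwitz for some $K$.
\end{lemma}

\emph{Proof: }
Apply (F) to the restriction of $\mathcal M$ to $\ker\pi'$. This gives $K_0$ such that $\mathcal A_0=I\otimes A_0-\mathcal M\otimes K_0W_0$ is Hurwitz on the invariant subspace $\{\omega:\sum_i\pi_i\omega_i=0\}$.

For $\kappa\ge1$, let $E$ be diagonal with entries $\kappa^{n_k-1},\dots,\kappa,1$ in block $k$. Set $K=\kappa E^{-1}K_0\diag(\kappa^{n_1-1},\dots,\kappa^{n_m-1})$. Then
\[
EA_0E^{-1}=\kappa A_0,\qquad EKW_0E^{-1}=\kappa K_0W_0,\qquad EB_0=B_0,\qquad\|E^{-1}\|\le1.
\]
Let $\dot\chi_i=\Psi_i\chi_i-\sum_j\mathcal M_{ij}KW_0\chi_j$. The variables $\bar\chi=\sum_i\pi_i\chi_i$ and $\omega_i=E(\chi_i-\bar\chi)$ satisfy $\sum_i\pi_i\omega_i=0$ and
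\[
\dot{\bar\chi}=\bar\Psi\bar\chi+\sum_i\pi_i\Psi_iE^{-1}\omega_i,\qquad
\dot\omega_i=\kappa(\mathcal A_0\omega)_i+B_0\Big(\Theta_i\chi_i-\sum_j\pi_j\Theta_j\chi_j\Big).
\]
Moreover, $\|\chi_i\|\le\|\bar\chi\|+\|\omega_i\|$. Let $V$ be the sum of quadratic Lyapunov functions for $\bar\Psi$ and for the restriction of $\mathcal A_0$, whose derivatives for these two matrices are $-\|\bar\chi\|^2$ and $-\|\omega\|^2$. Then
\[
\dot V\le-\|\bar\chi\|^2-\kappa\|\omega\|^2+c\|\omega\|(\|\bar\chi\|+\|\omega\|),
\]
with $c$ independent of $\kappa$. The right-hand side is negative definite for $\kappa>c+c^2/4$.
\hfill$\Box$

\subsection{The design procedure}

We use constant gains with
\begin{equation}\label{form}
K_{ij}=K_i,\qquad\check K_{ij}=\check K_i,\qquad\bar L_i=0,\qquad\bar K_{ij}=0.
\end{equation}
Thus a node needs only the sums of the messages it receives. Both (\ref{e}) and (\ref{z}) then have the state matrix
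\[
\mathcal A=\diag(A-L_iC_i)-\diag(K_i)(\mathcal L\otimes W).
\]

\subsubsection*{Step 1. Stabilization of the observer network}

\begin{theorem}\label{T1}
Constant matrices $L_i,K_i$ that make $\mathcal A$ Hurwitz exist if and only if (R1) holds.
\end{theorem}

\emph{Proof: }
Necessity follows from the first trajectory in the proof of Lemma~\ref{nec}. Assume (R1).

\emph{Removal of the stable modes.}
We take all gains with range in the spectral subspace $\mathcal X^+$ of $A$ for the closed right half-plane. Then $(\mathcal X^+)^N$ is $\mathcal A$-invariant, and the map induced on the quotient is Hurwitz. So we may assume that all eigenvalues of $A$ have nonnegative real parts.

\emph{Removal of the modes hidden from $W$.}
In a suitable basis,
\[
A=\begin{bmatrix}A^o&0\\A_{21}&A_{22}\end{bmatrix},\qquad W=[W^o~~0],\qquad C_i=[C_{i1}~~C_{i2}],
\]
with $(A^o,W^o)$ observable. By Definition~\ref{res}(a) and the Hautus test, each pair $(A_{22},C_{i2})$ is observable. Choose $L_{i2}$ so that $E_i=A_{22}-L_{i2}C_{i2}$ is Hurwitz. The spectra of $A^o$ and $E_i$ are disjoint, so the equation $S_iA^o-E_iS_i=A_{21}-L_{i2}C_{i1}$ has a solution $S_i$. Put $T_i=\col(I,S_i)$ and $C_i^o=C_iT_i$. Then
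\begin{equation}\label{T}
\big(A-\col(0,L_{i2})C_i\big)T_i=T_iA^o,\qquad WT_i=W^o.
\end{equation}
Take $L_i=\col(0,L_{i2})+T_iL_i^o$ and $K_i=T_iK_i^o$. Writing $e_i=T_ie_i^o+\col(0,g_i)$ turns $\dot e=\mathcal Ae$ into
\[
\dot g_i=E_ig_i,\qquad
\dot e_i^o=(A^o-L_i^oC_i^o)e_i^o-K_i^oW^o\sum_{j\in\mathbf V_i}(e_i^o-e_j^o)-L_i^oC_{i2}g_i.
\]
It remains to solve the problem for $(A^o,C_i^o,W^o)$. If $A^o$ is empty, we are done.

For each source component $\mathbf S$, the pair $(A^o,C^o_{\mathbf S})$ is observable. To see this, let $A^op=\lambda p$ and $C_i^op=0$ for all $i\in\mathbf S$. By (\ref{T}), $T_ip\in\mathcal N_i(\lambda)$ and $WT_ip=W^op$ for these $i$. Definition~\ref{res}(b) gives $W^op=0$, and hence $p=0$. We may therefore drop the superscript and assume that $(A,W)$ is observable and that $(A,C_{\mathbf S})$ is observable for each source component.

\emph{Reduction to one source component.}
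After reordering the nodes, $\mathcal A$ is block triangular with one block for each strongly connected component. If a component is not a source, its submatrix of $\mathcal L$ is positive stable. Its block is stabilized by $L_i=0$ and the gain from (F). A source consisting of one node is stabilized by an ordinary observer gain. So assume that the graph is strongly connected, $N\ge2$, and $(A,C)$ is observable, where $C=\col(C_1,\dots,C_N)$.

\emph{Choice of the gains.}
Take $h_k$, $n_k$ and $J$ from Lemma~\ref{lin}. Write $\col(h_1,\dots,h_m)=\Xi W$, and partition $J=[J_1~\dots~J_N]$ so that $JC=\sum_iJ_iC_i$. With $\Lambda$ and $\pi$ from Lemma~\ref{sign}, set
\[
L_i=J_i/\pi_i,\qquad M_i=A-L_iC_i.
\]
As $\beta\uparrow\beta^*$, every $M_i$ tends to $A$. Since $\sum_i\pi_i=1$,
\[
\sum_i\pi_i\Psi(M_i)=\Psi(A)+\sum_i\pi_i\big(\Psi(A-J_iC_i/\pi_i)-\Psi(A)\big)\ \longrightarrow\ \Psi(A)-d\Psi(JC).
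\]
The limit is Hurwitz. Fix $\beta<\beta^*$ for which every $O(M_i)$ is invertible and the left-hand side is Hurwitz. Lemma~\ref{blend} with $\mathcal M=\Lambda\mathcal L$ and $\Psi_i=\Psi(M_i)$ gives a matrix $K$. Set
\[
K_i=\Lambda_{ii}\,O(M_i)^{-1}K\,\Xi.
\]
Let $\chi_i=O(M_i)e_i$. By (\ref{Psi}), $\Xi We_i=W_0\chi_i$ at every node. In these coordinates $\mathcal A$ becomes $\diag(\Psi_i)-\Lambda\mathcal L\otimes KW_0$, which is Hurwitz.
\hfill$\Box$

Applying the theorem to $A+\alpha I$ also identifies the achievable decay rates. The spectrum of $\mathcal A$ can be placed in $\re s<-\alpha$ exactly when $W$ resolves the subspaces $\mathcal N_i(\lambda)$ for all $\re\lambda\ge-\alpha$.

\subsubsection*{Step 2. Closing the compensation loops}

Let $F,\hat F,\check F,\Upsilon$ be the block-diagonal matrices formed from the corresponding node matrices. Define
\[
\mathcal R=\diag(\check L_iC_i)+\diag(\check K_i)(\mathcal L\otimes W),\qquad
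\mathcal H=\begin{bmatrix}\mathcal A&-\hat F\\-\mathcal R&-\check F\end{bmatrix}.
\]
We close the integrator loops one at a time, on successively slower time scales, as in~\cite{FF,Da}. The point to prove is that the principal minors required by this procedure can be made nonzero.

\begin{theorem}\label{T2}
If (R1) and (R2) hold, there are constant $L_i,K_i,\check L_i,\check K_i$ and invertible $\Upsilon_i$ such that $\mathcal A$ and $\diag(I,\Upsilon)\mathcal H$ are both Hurwitz.
\end{theorem}

\emph{Proof: }
For $0\le l\le N$, let $\mathcal H_l$ be the leading principal submatrix of $\mathcal H$ that retains $\mathcal A$ and the attack coordinates of nodes $1,\dots,l$. We first show that $\det\mathcal H_l$ is not the zero polynomial in the gains.

For $i\le l$, put
\[
\mathbf A_i=\begin{bmatrix}A&-\hat F_i\\0&-\check F_i\end{bmatrix},\quad
\mathbf C_i=[C_i~~0],\quad\mathbf W_i=[W~~0],\quad
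\mathbf L_i=\begin{bmatrix}L_i\\\check L_i\end{bmatrix},\quad
\mathbf K_i=\begin{bmatrix}K_i\\\check K_i\end{bmatrix}.
\]
For $i>l$, let these symbols stand for $A,C_i,W,L_i,K_i$. With coordinates grouped by node, $\mathcal H_l\mu=0$ reads
\begin{equation}\label{null}
(\mathbf A_i-\mathbf L_i\mathbf C_i)\mu_i=\mathbf K_i\sum_{j\in\mathbf V_i}(\sigma_i-\sigma_j),\qquad\sigma_i=\mathbf W_i\mu_i.
\end{equation}
The subspace $\mathcal X_i=\ker\mathbf A_i\cap\ker\mathbf C_i$ is $\mathcal B_i$ for $i\le l$. For $i>l$ it is identified with the part of $\mathcal B_i$ where $d=0$. So $W$ resolves this family.

Choose $\mathbf L_i$ injective on $\mathbf C_i\ker\mathbf A_i$, with range in a complement of $\im\mathbf A_i$. This is possible because such a complement has dimension $\dim\ker\mathbf A_i$. It gives $\ker(\mathbf A_i-\mathbf L_i\mathbf C_i)=\mathcal X_i$. Next choose $\mathbf K_i$ with kernel $(\mathbf W_i\mathcal X_i)^\perp$ and with range complementary to $\im(\mathbf A_i-\mathbf L_i\mathbf C_i)$. This is possible because $\dim\mathbf W_i\mathcal X_i=\dim\mathcal X_i$.

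For these gains both sides of (\ref{null}) must vanish. Thus $\mu_i\in\mathcal X_i$ and
\[
0=2\sigma_i'\sum_{j\in\mathbf V_i}(\sigma_i-\sigma_j)=\sum_{j\in\mathbf V_i}\big(\|\sigma_i-\sigma_j\|^2+\|\sigma_i\|^2-\|\sigma_j\|^2\big).
\]
At a node where $\|\sigma_i\|$ is largest, this forces $\sigma_j=\sigma_i$ for all $j\in\mathbf V_i$. By repetition, the same value occurs at every node from which $i$ is reachable, and hence throughout some source component. Definition~\ref{res}(b) shows that this value is zero. So all $\sigma_j$ vanish, and Definition~\ref{res}(a) gives $\mu=0$. Thus $\det\mathcal H_l\ne0$ for these gains.

By Theorem~\ref{T1}, the gains that make $\mathcal A$ Hurwitz form a nonempty open set. Fix gains in this set for which all $\det\mathcal H_l$ are nonzero. We choose $\Upsilon_l$ inductively so that $\mathcal G_l=\diag(I,\Upsilon_1,\dots,\Upsilon_l)\mathcal H_l$ is Hurwitz, starting from $\mathcal G_0=\mathcal A$ and skipping trusted nodes. Write
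\[
\mathcal G_l=\begin{bmatrix}\mathcal G_{l-1}&P_{12}\\\Upsilon_lP_{21}&\Upsilon_lP_{22}\end{bmatrix},\qquad
S(s)=P_{22}+P_{21}(sI-\mathcal G_{l-1})^{-1}P_{12}.
\]
The matrix $S(0)$ is invertible because $\det\mathcal H_l\neq0$. Set $\Upsilon_l=-\varepsilon S(0)^{-1}$. As $\varepsilon\downarrow0$, all but $n_{f_l}$ eigenvalues of $\mathcal G_l$ tend to those of $\mathcal G_{l-1}$. The remaining ones solve $\det(sI+\varepsilon S(0)^{-1}S(s))=0$ and equal $-\varepsilon+o(\varepsilon)$. So $\mathcal G_l$ is Hurwitz for small $\varepsilon>0$.
\hfill$\Box$

\subsubsection*{Step 3. The resilient network}

\begin{theorem}\label{main}
For every LTI plant, directed graph and common matrix $W$, the following are equivalent.
\begin{enumerate}[(i)]
\item The network (\ref{obs})--(\ref{det2}) is resilient for some bounded, possibly time-varying gains.
\item Conditions (R1) and (R2) hold.
\item The network is resilient for some constant gains of the form (\ref{form}), and there is $\gamma<\infty$ such that
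\begin{equation}\label{Hinf}
\sum_i\big(\|e_i\|_2^2+\|\varphi_i\|_2^2\big)\le\gamma^2\Big(\|\mathbf w\|_2^2+\sum_i\big(\|x_0-\xi_i\|^2+\|\nu_i\|_2^2\big)\Big)
\end{equation}
for all initial states, disturbances and admissible attacks.
\end{enumerate}
If (ii) holds and all $\bar F_i=0$, then (iii) also holds with (\ref{det1}) deleted and $\hat e_i$, $\eta_{ij}$ replaced by zero. Node $i$ then has $n+n_{f_i}$ states and transmits $r$ scalars.
\end{theorem}

\emph{Proof: }
Clearly (iii) implies (i), and (i) implies (ii) by Lemma~\ref{nec}. Assume (ii) and take the gains of Theorem~\ref{T2}. Put $\delta_i=\hat f_i-u_i$, so that $\varphi_i=\delta_i-\nu_i$. By (\ref{e})--(\ref{u}) and Definition~\ref{adm}, up to terms linear in $(\mathbf w,\nu)$ with constant coefficients,
\[
\begin{bmatrix}\dot z\\\dot\delta\end{bmatrix}=\diag(I,\Upsilon)\,\mathcal H\begin{bmatrix}z\\\delta\end{bmatrix},\qquad\dot e=\mathcal Ae-F\delta.
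\]
The initial values are $e_i(0)=z_i(0)=x_0-\xi_i$ and $\delta(0)=0$. This cascade is exponentially stable, which gives resilience and (\ref{Hinf}).

If all $\bar F_i=0$ and $\hat e_i$, $\eta_{ij}$ are replaced by zero, then $\hat F=F$ and the first equation holds with $z=e$. The same conclusion follows.
\hfill$\Box$

The state of a stable LTI system with $L_2$ inputs tends to zero. Hence $u_i\to0$ at every node that is not attacked, so $u_i$ serves as an attack indicator, as it does in~\cite{U19}.

\begin{remark}
The assumption of a common $W$ matters. For link-dependent matrices, the analogue of Definition~\ref{res}(a) is no longer necessary.

Let $n=2$ and $A=0$, with no attacks. Node~3 measures $x$, so its error can be made to decay on its own and we set it to zero. Nodes 1 and 2 have no sensors. Node~1 receives the first coordinate from nodes 2 and 3, and node~2 receives the second coordinate from nodes 1 and 3. Writing $e_i=(a_i,b_i)'$, the innovations of node~1 determine $a_1,a_2$, and those of node~2 determine $b_1,b_2$. Constant gains $K_{ij}$ therefore realize
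\[
\dot a_1=-a_1,\qquad\dot b_1=a_2,\qquad\dot a_2=-3b_1+8b_2,\qquad\dot b_2=b_1-3b_2.
\]
The characteristic polynomial is $(s+1)^4$, although node~1 never receives a second coordinate.
\hfill$\Box$
\end{remark}

\subsection{Message dimension and the limit of the Riccati design}

Let $r^*$ be the largest of the numbers $\dim\mathcal B_i$ and $\dim\ker(\lambda I-A)$, $\re\lambda\ge0$.

\begin{corollary}\label{cor}
Suppose every $\hat F_i$ has full column rank. Suppose also that each source component $\mathbf S$ has $(A,C_{\mathbf S})$ detectable and contains a node with $\mathcal B_i=\{0\}$. Then (R1) and (R2) hold for almost every $W$ with $r\ge r^*$ rows. If some node has no sensor, they cannot both hold for any $W$ with fewer than $r^*$ rows.
\end{corollary}

\emph{Proof: }
Almost every real $r\times n$ matrix is injective on a given subspace of $\mathbf C^n$ of dimension at most $r$, since a suitable minor is a nonzero polynomial in its entries. The projection $(p,d)\mapsto p$ is injective on $\mathcal B_i$. So for almost every $W$, the pair $(A,W)$ is detectable and $W$ is injective on each $\mathcal B_i$. Now (R1) follows from Remark~\ref{rem1}, and (R2) follows because each source component has a node with $\mathcal B_i=\{0\}$. The last claim follows from Definition~\ref{res}(a).
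\hfill$\Box$

In particular, $r^*\le1$ when $A$ is nonsingular with distinct eigenvalues and the attack inputs are scalar.

We now show that the design of~\cite{U19} cannot be tuned to reach this limit. Call $V=\sum_ie_i'Q_i(t)e_i$ a \emph{separable certificate} if the matrices $Q_i(t)\ge0$ are locally absolutely continuous on $[0,\infty)$ and there is $\alpha>0$ such that
\begin{equation}\label{sep}
\dot V\le-\alpha\sum_i\|e_i\|^2
\end{equation}
for all $e$ and almost all $t$. The derivative is taken along (\ref{e}) with $\varphi=0$.

The hypotheses of~\cite[Theorem~2]{U19}, which the main theorem of that paper assumes, yield such a certificate. They involve $\bar\gamma>0$, $R_i>0$, $Z_{ij}>0$ and $U_{ij}=H_{ij}H_{ij}'+Z_{ij}$. Their matrix inequality implies that the quadratic form
\[
q(e)=\sum_i\Big(\bar\gamma^{-2}e_i'R_ie_i+\sum_{j\in\mathbf V_i}(We_i)'U_{ij}^{-1}\big(Z_{ij}U_{ij}^{-1}We_i-2We_j\big)\Big)
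\]
is positive definite. They also require positive definite solutions on $[0,\infty)$ of
\[
\dot Y_i=AY_i+Y_iA'+BB'+F_iF_i'-Y_i\Big(C_i'(D_iD_i')^{-1}C_i+\sum_{j\in\mathbf V_i}W'U_{ij}^{-1}W-\bar\gamma^{-2}R_i\Big)Y_i.
\]
The gains are $L_i=Y_iC_i'(D_iD_i')^{-1}$ and $K_{ij}=Y_iW'U_{ij}^{-1}$. Differentiating and discarding nonpositive terms gives
\[
\frac{d}{dt}\,e_i'Y_i^{-1}e_i\le-\bar\gamma^{-2}e_i'R_ie_i-\sum_{j\in\mathbf V_i}(We_i)'U_{ij}^{-1}(We_i-2We_j).
\]
Since $Z_{ij}\le U_{ij}$, the choice $Q_i=Y_i^{-1}$ gives $\dot V\le-q(e)$, and hence (\ref{sep}).

\begin{theorem}\label{gap}
Let $N=n\ge2$ and $A=\diag(\lambda_1,\dots,\lambda_n)$ with $\lambda_k=1+1/k$. Let $C_i$ be the $i$th unit row, and let $F_i=\mathbf 1$, $\bar F_i=0$, $\check F_i=0$ at every node.
\begin{enumerate}[(i)]
\item On every strongly connected graph, a resilient network with constant gains exists for $W=\mathbf 1'$. It transmits one scalar per link.
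\item If $\operatorname{rank}W<n$, no separable certificate exists, for any graph and any constant or time-varying gains. In particular, the hypotheses of~\cite[Theorems~2 and~3]{U19} fail for every choice of their parameters.
\end{enumerate}
\end{theorem}

\emph{Proof: }
(i) The pairs $(A,\mathbf 1')$ and $(A,\col(C_1,\dots,C_n))$ are observable, so (R1) holds. The equations $Ap=\mathbf 1d$, $C_ip=0$ force $d=0$ and $p=0$, so (R2) holds. Apply Theorem~\ref{main}.

(ii) We construct a dual certificate of the kind used in the theory of diagonal stability~\cite{BBP}. Take $b\ne0$ with $Wb=0$, let $D=\diag(b_1,\dots,b_n)$, and put
\[
T_i=D(I-\mathbf 1C_i),\qquad X_i=T_iT_i'.
\]
Then $C_iT_i=0$ and $WT_i=WD$ for all $i$. With $\Pi_i=I-C_i'C_i$, multiplication gives $X_i=D\Pi_i(I+\mathbf 1\mathbf 1')\Pi_iD$. Some $X_i$ is nonzero because $n\ge2$. Writing $a=A\mathbf 1$, we obtain
\[
AX_i+X_iA=D\Pi_i\,(2A+a\mathbf 1'+\mathbf 1a')\,\Pi_iD.
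\]
This matrix is positive semidefinite. Indeed, $\|a-\mathbf 1\|^2=\sum_kk^{-2}<4$, so every $p\in\mathbf R^n$ satisfies
\[
p'Ap+(a'p)(\mathbf 1'p)\ge\|p\|^2-\tfrac14\big((a-\mathbf 1)'p\big)^2\ge0.
\]

At a state of the form $e_i=T_ip$, $i=1,\dots,n$, all innovations vanish. There $\dot e_i=Ae_i$, regardless of the gains. Evaluate (\ref{sep}) at these states, with $p$ running through the standard basis, and add the results:
\[
\frac{d}{dt}\sum_i\tr(Q_iX_i)+\sum_i\tr\big(Q_i(AX_i+X_iA)\big)\le-\alpha\sum_i\tr X_i.
\]
The second sum is nonnegative, and the right-hand side is a negative constant. So the nonnegative function $\sum_i\tr(Q_iX_i)$ tends to $-\infty$, a contradiction.
\hfill$\Box$

\section{Illustrative example}\label{sec:example}

Consider the plant used in~\cite{U19}, with
\[
A=\begin{bmatrix}
0.3775&0&0&0&0&0\\
0.2959&0.3510&0&0&0&0\\
1.4751&0.6232&1.0078&0&0&0\\
0.2340&0&0&0.5596&0&0\\
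0&0&0&0.4437&1.1878&-0.0215\\
0&0&0&0&2.2023&1.0039
\end{bmatrix}.
\]
Each of six nodes measures two cyclically consecutive coordinates. We let every observer be attacked through $F_i=\mathbf 1$, with $\bar F_i=0$ and $\check F_i=0$. The design in~\cite{U19} has $W=I$, so each link carries twelve scalars: six from the observer and six from the detector. It was noted in~\cite{U13} that the attack-free stacked system stays detectable when only the third and fifth coordinates are sent.

Let the graph be strongly connected, and send only the sum of these two coordinates, $W=[0~~0~~1~~0~~1~~0]$. The eigenvalues of $A$ are simple. With each eigenvector $p$ scaled so that its first nonzero entry is one, the rounded values of $Wp$ are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$\lambda$&$0.3775$&$0.3510$&$1.0078$&$0.5596$&$1.096\pm0.197\mathrm{i}$\\\hline
$Wp$&$-12.7$&$-0.95$&$1$&$-0.60$&$1$
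\end{tabular}
\end{center}
So $(A,W)$ is observable. Every coordinate is measured by some node, and therefore (R1) holds.

Each $\mathcal B_i$ lies in the line spanned by $(A^{-1}\mathbf 1,1)$, and $WA^{-1}\mathbf 1\approx-2.68$ is nonzero. The first entry of $A^{-1}\mathbf 1$ is $1/0.3775$, so $\mathcal B_i=\{0\}$ at a node that measures the first coordinate. Hence (R2) holds.

By Theorem~\ref{main}, a network with seven states per node and one scalar per link is resilient to simultaneous attacks on all six nodes. We make no claim that it attains the attenuation levels reported in~\cite{U19}.

\section{Conclusion}\label{sec:concl}

For an LTI plant and a common message matrix, the controlled observers of~\cite{U19} can be made resilient exactly when (R1) and (R2) hold. Constant gains reach this limit without added states, and time-varying gains cannot pass it. Designs with a separable certificate can fall short of it by the largest possible margin, needing a message matrix of rank $n$ where rank one suffices.

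Time-varying plants and link-dependent message matrices are not covered by these results. The best $H_\infty$ level achievable with a given $W$ also remains to be determined.

\end{document}
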